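\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\GV}{\mathrm{GV}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{The threshold and the exact exponent for concentration of the decoding error probability of random linear codes over the erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Fu and Xiong proved that, in a range of high rates, the unambiguous decoding error probability of a random parity-check code over the $q$-ary erasure channel is asymptotic to its ensemble average with high probability. They left list decoding and maximum likelihood decoding open. For a fixed field, erasure probability and list size, and for rates below capacity, we settle the question under all three decoding principles, both for the random parity-check matrix ensemble and for the random $[n,k]_q$ code ensemble. The ratio of the error probability to its average tends in probability to $1$ above an explicit threshold rate, to $0$ below it, and to a value of the normal distribution function in a window of width $n^{-1/2}$ around it. Between the threshold and capacity we also find the exact exponent of the probability that the ratio differs from $1$ by more than a sufficiently small constant.
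\end{abstract}

\section{Introduction}

\subsection{Background}

The $q$-ary erasure channel erases each transmitted symbol independently with probability $\ep$ and delivers the others unchanged. It is the standard model of packet loss. A code for this channel is often drawn at random and judged by the average error probability of its ensemble, so it matters whether this average describes the code that was actually drawn.

Shen and Fu \cite{SF} studied linear codes over the erasure channel under \emph{unambiguous decoding}, \emph{maximum likelihood decoding} and \emph{list decoding}, and computed the average error probabilities of a random $[n,k]_q$ code. Chan, Fu and Xiong \cite{CFX} obtained the averages and their exponents for random parity-check matrices, and Chan \cite{Chan} recently did so for nonlinear codes. For unambiguous decoding, \cite{CFX} also contains a formula for the variance. From it the authors deduced \cite[Theorem 3]{CFX} that the ratio of the error probability to its average tends to $1$, with exponentially small exceptional probability, when the rate $R$ satisfies
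\begin{equation}\label{old}
\frac{1-\ep}{1+(q-1)\ep^2}\le R<1-\ep,\qquad\text{or}\qquad q\le4\ \text{ and }\ \frac{1-\ep}{1+(q-1)\ep}\le R<1-\ep .
\end{equation}
They asked about the other two decoding principles and about the random $[n,k]_q$ code ensemble.

Several related quantities are known to concentrate. Wadayama \cite{Wad} applied the second moment method to linear combinations of the weight distribution, including the Bhattacharyya bound. Doron et al.\ \cite{Dor} showed that a random linear code meets all large Hamming balls in nearly the expected number of points. The error \emph{exponent} of a typical binary linear code was found by Barg and Forney \cite{BF} for the binary symmetric channel, and was derived for the erasure channel by Mora and Rivoire \cite{MR} with methods of statistical physics. Concentration and large deviations of the exponent for codes with independent codewords are treated in \cite{Tam,Tru}. Results on the exponent determine the error probability only up to a factor $q^{o(n)}$.

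\subsection{Statement of the main results}

Fix a prime power $q$ and $0<\ep<1$. Throughout the paper,
\[0<R<1-\ep,\qquad n\to\infty,\qquad m/n\to\rho:=1-R.\]
Let $\R_{m,n}$ be the ensemble of codes $C_H=\ker H$, where $H$ is a uniform $m\times n$ matrix over $\F_q$. Let $\C_{m,n}$ be the uniform ensemble of $[n,n-m]_q$ codes. We fix one decoding principle. We put $r=1$ for unambiguous and maximum likelihood decoding, and $r=\ell+1$ for list decoding with fixed list size $q^\ell$. Our object of study is
\[\xi_n:=\frac{\text{decoding error probability of the random code}}{\text{average decoding error probability of the ensemble}}.\]
Theorems \ref{Low}--\ref{Main} hold for each of the three principles and for both ensembles. As in \cite{CFX}, $X_n\to x$ \textbf{WHP} means that $\P(|X_n-x|>\delta)$ is exponentially small in $n$ for every $\delta>0$.

Logarithms are to base $q$. We write $h$ for the binary entropy function, $D(\cdot\|\cdot)$ for the binary divergence, and $(x)_+=\max\{x,0\}$. Define
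\[\theta_r:=\frac{(q^r-1)\ep}{1+(q^r-1)\ep},\qquad R_r:=1-\frac{h(\theta_r)+\theta_r\log(q^r-1)}{r},\]
\[J_j(\sigma):=j(1-R)-h(\sigma)-\sigma\log(q^j-1)\qquad(j\ge1).\]
The rate $R_r$ turns out to be the threshold. We begin by showing that concentration around the average fails up to this rate.

\begin{theorem}\label{Low}
\begin{enumerate}
\item Let $0<R<R_r$, and let $\sigma_\GV$ be the zero of $J_r$ in $(0,1-q^{-r})$. Then
\[-\tfrac1n\log\xi_n\to D(\sigma_\GV\|\theta_r)>0\quad\textbf{WHP}.\]
\item Let $m=(1-R_r)n-x\sqrt n+o(\sqrt n)$ for a fixed real $x$. Then
\[\xi_n\to\Phi\left(\frac{rx}{\sqrt{\theta_r(1-\theta_r)}\,\log(1/\ep)}\right)\quad\text{in probability},\]
where $\Phi$ is the standard normal distribution function. In particular the limit is $1/2$ when $x=0$.
\end{enumerate}
\end{theorem}

Above the threshold we first compute the upper tail of $\xi_n$. For integers $s\ge0$ put
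\[T_s(x):=\min_{0\le y\le1}\{D(y\|\ep)+s(1-x-y)_+\},\qquad T:=T_r(R).\]
Thus $T_0=0$, $T_s(x)=0$ for $x\ge1-\ep$, and $T>0$ is the exponent of the average error probability, given in closed form in \cite[Theorem 2]{CFX}. By Lemma \ref{calc} below, the function
\[F_s(\sigma):=\sigma\log\frac1\ep+(1-\sigma)\,T_s\Big(\frac R{1-\sigma}\Big)\]
increases continuously and strictly from $F_s(0)=T_s(R)$ to $F_s(1)=\log(1/\ep)>T$. For $0\le a\le T$, call $j\in\{1,\dots,r\}$ \emph{admissible for $a$} if $T_{r-j}(R)\le T-a$. The index $r$ is always admissible, and every index is admissible for $a=0$. For admissible $j$ define $\sigma_j(a)$ by $F_{r-j}(\sigma_j(a))=T-a$, and let
\[I(a):=\min_{j\text{ admissible for }a}J_j(\sigma_j(a)).\]

\begin{theorem}\label{Tail}
Let $R_r<R<1-\ep$ and $0<a<T$. Assume that $a\ne T-T_s(R)$ for $1\le s<r$. Then
\[\lim_{n\to\infty}-\frac1n\log\P(\xi_n\ge q^{an})=I(a).\]
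\end{theorem}

Our main result gives concentration at every rate between the threshold and capacity, with the best possible exponent.

\begin{theorem}\label{Main}
Let $R_r<R<1-\ep$ and put $c:=\min\{R,I(0)\}$. Then $c>0$, and for every $\delta>0$,
\begin{equation}\label{mainup}
\P(|\xi_n-1|>\delta)\le q^{-n(c-o(1))}.
\end{equation}
Moreover, there is $\delta_0>0$ such that for every $0<\delta<\delta_0$,
\begin{equation}\label{mainex}
\lim_{n\to\infty}-\frac1n\log\P(|\xi_n-1|>\delta)=c.
\end{equation}
\end{theorem}

For $m=\lfloor(1-R)n\rfloor$ and $0<R<1-\ep$, it follows that $\xi_n\to1$ \textbf{WHP} if and only if $R>R_r$. For unambiguous and maximum likelihood decoding the exponent is simply
\[c=\min\{R,\ 1-R-h(\sigma)-\sigma\log(q-1)\},\qquad\sigma=\frac{T}{\log(1/\ep)}.\]
In general, $I(0)$ is the cost of a subcode of dimension at most $r$ with unusually small support, and $R$ is the cost of a coordinate on which the whole code vanishes. Both terms are needed: as $R\to1-\ep$ we have $I(0)\to\ep$, so near capacity $c=I(0)$ if $\ep<1/2$ and $c=R$ if $\ep>1/2$.

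\begin{remark}
We always have $R_1<\frac{1-\ep}{1+(q-1)\ep}$ (see Section \ref{tilt}), so Theorem \ref{Main} strictly enlarges the range (\ref{old}). Take $q=2$ and $\ep=1/4$. Then (\ref{old}) reads $0.6\le R<0.75$, and Chebyshev's inequality with the variance from \cite{CFX} gives nothing below $R\approx0.444$. The true threshold is $R_1\approx0.278$, and for list sizes $2$ and $4$ it is $R_2\approx0.168$ and $R_3\approx0.089$. As $R\to0.75$, the exponent from Chebyshev's inequality tends to about $0.175$, while $c\to0.25$.
\end{remark}

\begin{remark}
The rate $R_1$ is the classical rate below which expurgation improves the random coding exponent. For $r=1$, Part 1 of Theorem \ref{Low} is the familiar typical exponent (compare \cite{BF,MR,Wad}). For general $r$ it rests on the Gilbert--Varshamov value of the $r$-th generalized Hamming weight, an instance of the thresholds in \cite{Mos}. We include it to show that Theorem \ref{Main} cannot be extended. Part 2 is modelled on the critical behaviour of the random energy model \cite{BKL}.

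Two ideas in the proofs are borrowed. Bounding moments by conditional expectations (Lemma \ref{raw}) follows Janson, Oleszkiewicz and Ruci\'nski \cite{JOR}. Sorting the terms of a central moment by their space of linear relations (Lemma \ref{central}) follows Linial and Mosheiff \cite{LM}, who treated the number of binary codewords of a given weight.
\end{remark}

Section \ref{Pre} collects notation and estimates for the average. Section \ref{Count} contains three counting results for subcodes. Theorems \ref{Low}, \ref{Tail} and \ref{Main} are proved in Sections \ref{PfLow}, \ref{PfTail} and \ref{PfMain}. The calculus concerning $F_s$ and $I$ is postponed to the Appendix (Section \ref{App}), and Section \ref{Con} lists some remaining questions.

\section{Preliminaries}\label{Pre}

Probabilities refer to $\R_{m,n}$ unless stated otherwise, and $n$ is always large. The notations $X\ll Y$ and $X=O(Y)$ involve constants independent of $n$, and $X\asymp Y$ means $X\ll Y\ll X$.

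\subsection{Decoding principles and Gaussian binomial coefficients}

The support $\supp V$ of a subspace $V\le\F_q^n$ is the set of coordinates on which $V$ is not identically zero. For $E\subset[n]$ let $H_E$ be the submatrix of $H$ with columns in $E$. Let $C_H(E)$ be the space of codewords supported in $E$, and put $d_E:=\dim C_H(E)=|E|-\rk H_E$. Write
\[p_t(E)=t^{|E|}(1-t)^{n-|E|},\qquad b(i)=\binom ni\ep^i(1-\ep)^{n-i}.\]
When $E$ is erased, exactly $q^{d_E}$ codewords match the received word. Unambiguous decoding fails if there is more than one, list decoding fails if there are more than $q^\ell$, and maximum likelihood decoding picks one uniformly. The error probability is therefore
\[P(H)=\sum_Ep_\ep(E)\varphi(d_E),\]
with $\varphi(d)=\one_{d\ge r}$ in the first two cases and $\varphi(d)=1-q^{-d}$ in the third. In all cases $\varphi$ is nondecreasing, $\varphi(d)=0$ for $d<r$, and $1-q^{-d}\le\varphi(d)\le1$ for $d\ge r$. We put $M=M_{m,n}:=\E[P(H)]$ and $\xi:=P(H)/M$.

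The Gaussian coefficient $\gb ds$ counts the $s$-dimensional subspaces of $\F_q^d$. Let $\Pi_x=\prod_{l=1}^x(1-q^{-l})$ and $\kappa=1/\Pi_\infty$. Then
\begin{equation}\label{gauss}
q^{s(d-s)}\le\gb ds\le\kappa q^{s(d-s)}\qquad(0\le s\le d).
\end{equation}
A given $s$-dimensional subspace lies in $C_H$ with probability $q^{-sm}$. So for $|E|=i$,
\begin{equation}\label{gmean}
\E\gb{d_E}s=\gb isq^{-sm}\le\kappa q^{s(i-m)-s^2}.
\end{equation}
The rank distribution of a random matrix (see \cite[Lemma 2]{CFX}) gives, for $(i-m)_+\le j\le i$,
\begin{equation}\label{rank}
\pi_{m,i}(j):=\P(d_E=j)=q^{-j(m-i+j)}\frac{\Pi_m\Pi_i}{\Pi_{m-i+j}\Pi_j\Pi_{i-j}}\asymp q^{-j(m-i+j)}.
\end{equation}

\subsection{The average error probability}

For real $s\ge0$ let $t_s:=q^s\ep/(1+(q^s-1)\ep)$. The function
\[f_s(t):=D(t\|\ep)+s(\rho-t)_+\]
is strictly convex. Differentiation shows that its minimum $T_s(R)$ is attained at $\min\{\rho,t_s\}$. Put $t^*:=\min\{\rho,t_r\}\in(\ep,1)$, and define $\beta\in(0,r]$ by $t^*=t_\beta$. Since $\beta=r$ or $t^*=\rho$, we have
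\[T=D(t_\beta\|\ep)+\beta(\rho-t_\beta)=\beta\rho-\log(1+(q^\beta-1)\ep).\]
Consequently, uniformly in $E$,
\begin{equation}\label{change}
p_\ep(E)\,q^{\beta(|E|-m)}=q^{-n(T+o(1))}p_{t^*}(E).
\end{equation}
For integers $s\ge0$ and $0\le x\le n$ we also define
\[G_s(x):=\sum_{E\supset[x]}p_\ep(E)\,q^{-s(m-|E|)_+}.\]

\begin{lemma}\label{mean}
\begin{enumerate}
\item $M\asymp G_r(0)=q^{-n(T+o(1))}$. In particular $\sum_{i>m}b(i)\ll M$.
\item Let $\gamma>0$. In the sum $M=\sum_{i,j}b(i)\pi_{m,i}(j)\varphi(j)$, the terms with $|i-t^*n|>\gamma n$ or $j>2\gamma n$ contribute $o(M)$.
\item $\P(\rk H<m)\le q^{m-n}$ and $\E[P(H)\mid\rk H=m]=(1+o(1))M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|E|=i$. Since $\varphi(d)\le\min\{1,\gb dr\}$, (\ref{gmean}) gives $\E\varphi(d_E)\ll q^{-r(m-i)_+}$. The reverse bound follows from (\ref{rank}) with $j=r$ when $r\le i\le m+r$, and from $d_E\ge r$ when $i>m+r$. The terms $i<r$ of $G_r(0)$ are each at most the term $i=r$. Hence $M\asymp G_r(0)$. By Stirling's formula, $b(i)q^{-r(m-i)_+}=q^{-n(f_r(i/n)+o(1))}$ uniformly in $i$. This proves Part 1 and disposes of the terms with $|i-t^*n|>\gamma n$. If $i\le(t^*+\gamma)n$ and $j>2\gamma n$, then $\pi_{m,i}(j)\ll q^{-\gamma^2n^2}$. Part 2 follows.

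The left kernel of $H_E$ has dimension $m-i+d_E$. Each of its nonzero vectors annihilates the other columns of $H$ with probability $q^{i-n}$. Thus
\begin{equation}\label{full}
\P(\rk H<m\mid H_E)\le q^{d_E+m-n}.
\end{equation}
The case $E=\emptyset$ is the first claim of Part 3. Combining (\ref{full}) with Part 2 for $\gamma=R/4$ gives $\E[P(H)\one_{\rk H<m}]=o(M)$, and the second claim follows.
\end{proof}

The ensemble $\C_{m,n}$ is $\R_{m,n}$ conditioned on $\rk H=m$. By Part 3, this event has probability $1-o(1)$, and the two averages agree up to a factor $1+o(1)$. It therefore suffices to work with $\xi$ in $\R_{m,n}$, provided that we allow for this factor and include the condition $\rk H=m$ in our lower bounds for rare events.

\subsection{A family of product measures}\label{tilt}

For $A\in\F_q^{n\times s}$ let $\langle A\rangle$ be its column space and $\supp A:=\supp\langle A\rangle$. For $0<t<1$ define the probability measure
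\[\mu_{t,s}(A):=\sum_{E\supset\supp A}p_t(E)q^{-s|E|}.\]
Under $\mu_{t,s}$ the rows are independent. Each is drawn uniformly from $\F_q^s$ with probability $t$ and is set to zero otherwise. If $X$ is an $s\times j$ matrix of rank $j$, then $AX$ has law $\mu_{t,j}$, and $|\supp AX|$ is binomial with parameters $n$ and $t(1-q^{-j})$. Let $\Ent_j(t)$ be the entropy of one row under $\mu_{t,j}$, so that
\[J_j\big(t(1-q^{-j})\big)=j\rho-\Ent_j(t).\]

\begin{lemma}\label{ent}
For $0<t<1$ we have $\Ent_j(t)>jt$, and $\Ent_j(t)/j$ is strictly decreasing in $j$.
\end{lemma}

\begin{proof}
The first claim is the strict concavity of entropy. The entries of a row are exchangeable, so the conditional entropies $\Ent_{j+1}-\Ent_j$ are nonincreasing in $j\ge0$. Two entries of a row are dependent, so $\Ent_2-\Ent_1<\Ent_1$. The second claim follows by averaging these increments.
\end{proof}

Since $\theta_r=t_r(1-q^{-r})$, we have $R_r=1-\Ent_r(t_r)/r$, and hence $0<R_r<1-t_r$. In particular $t^*=t_r<\rho$ when $R\le R_r$. Treating the cases $t^*=\rho$ and $t^*=t_r$ separately, Lemma \ref{ent} also gives
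\begin{equation}\label{above}
J_j\big(t^*(1-q^{-j})\big)<0\quad(1\le j\le r)\qquad\text{when }R>R_r.
\end{equation}

For $0\le\sigma\le t\le1$ put $f_s(\sigma,t):=f_s(t)+h(\sigma)-t\,h(\sigma/t)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{calc}
\begin{enumerate}
\item $F_s(\sigma)=\min_{\sigma\le t\le1}f_s(\sigma,t)$, and if $F_s(\sigma)\le T$ then every minimizer satisfies $t\le\rho$. The function $F_s$ is continuous, convex and strictly increasing, and $G_s(x)=q^{-n(F_s(x/n)+o(1))}$ uniformly in $x$.
\item For $1\le j\le r$ and $\sigma\le t\le\rho$,
\[J_j(\sigma)+f_{r-j}(\sigma,t)=f_r(t)+t\,D(\sigma/t\,\|\,1-q^{-j}).\]
\item If $R>R_r$, then $\sigma_j(0)<t^*(1-q^{-j})$ for $1\le j\le r$, $I(0)>0$, and $I(a)-a$ is strictly increasing on $[0,T]$.
\end{enumerate}
\end{lemma}

\section{Three counting results for subcodes}\label{Count}

\begin{lemma}\label{first}
Let $j\ge1$ and $0\le\sigma\le1-q^{-j}$. The probability that $C_H$ has a $j$-dimensional subcode with support size at most $\sigma n$ is at most $q^{-n(J_j(\sigma)-o(1))}$.
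\end{lemma}

\begin{proof}
A union bound over basis matrices gives $\sum_{x\le\sigma n}\binom nx(q^j-1)^xq^{-jm}$, and $J_j$ is decreasing on $[0,1-q^{-j}]$.
\end{proof}

Fix $s\ge1$. A \emph{weight} is a function $w:\F_q^{n\times s}\to[0,\infty)$ that vanishes on matrices of rank less than $s$. We attach to it
\[Z_w:=q^{sm}\sum_Aw(A)\one_{HA=0},\qquad W:=\E Z_w=\sum_Aw(A),\qquad g(w):=\max_{V\ne0}\ q^{m\dim V}\sum_{\langle A\rangle\supset V}w(A),\]
where $V$ runs over subspaces of $\F_q^n$.

\begin{lemma}\label{raw}
We have $\Var Z_w\ll Wg(w)$, and $\E Z_w^k\le(W+O(g(w)))^k$ for each fixed $k$.
\end{lemma}

\begin{proof}
A subspace $U$ of dimension at most $sk$ has $O(1)$ subspaces. Sorting $A$ by $\langle A\rangle\cap U$, we get
\begin{equation}\label{step}
\E[Z_w\mid U\subset C_H]=\sum_Aw(A)q^{m\dim(\langle A\rangle\cap U)}\le W+O(g(w)),
\end{equation}
where the term $O(g(w))$ accounts for all $A$ with $\langle A\rangle\cap U\ne0$. Expand $Z_w^k$ as a sum over $(A_1,\dots,A_k)$. Sum over $A_k,A_{k-1},\dots,A_2$ in turn, each time applying (\ref{step}) with $U$ spanned by the columns of the earlier matrices. This yields $\E Z_w^k\le W(W+O(g(w)))^{k-1}$, which contains both claims.
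\end{proof}

The following lemma is the source of the term $R$ in Theorem \ref{Main}. The exponent in its conclusion does not depend on $\eta$.

\begin{lemma}\label{central}
Fix $0<t<1$ and $\eta>0$. Suppose that $w\le q^{o(n)}\mu_{t,s}$ uniformly and $g(w)\le q^{-\eta n}$. Then for every $\gamma>0$ there is an even $k$ such that, for large $n$,
\[\E(Z_w-W)^k\le q^{-n(R-\gamma)}.\]
Consequently $\P(|Z_w-W|>\delta)\le q^{-n(R-o(1))}$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Let $d_0=\lceil s/\eta\rceil$. Choose an integer $L\ge1$ with $1+q^{d_0}(1-t)^L\le q^{\gamma/2}$, and an even $k>d_0L$. We have
\begin{equation}\label{expand}
\E(Z_w-W)^k=\sum_{A_1,\dots,A_k}\ \prod_{\alpha=1}^kw(A_\alpha)\cdot\E\prod_{\alpha=1}^k\big(q^{sm}\one_{HA_\alpha=0}-1\big).
\end{equation}
The \emph{relation space} of a tuple of rank $s$ matrices is
\[K=\Big\{(u_1,\dots,u_k)\in(\F_q^s)^k:\sum_\alpha A_\alpha u_\alpha=0\Big\}.\]
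We call $u_\alpha$ a block. For $B\subset[k]$ let $K_B$ consist of the elements of $K$ whose blocks outside $B$ vanish. Then $\E\prod_{\alpha\in B}q^{sm}\one_{HA_\alpha=0}=q^{m\dim K_B}$, so the expectation on the right of (\ref{expand}) is at most $2^kq^{m\dim K}$ in absolute value. If some block $\alpha$ vanishes on all of $K$, then $\langle A_\alpha\rangle$ meets the span of the other matrices trivially. In that case $HA_\alpha$ is independent of the other products and the expectation is zero.

There are $O(1)$ spaces $K$. Fix one on which no block vanishes identically, and put $d=\dim K$. For $B\subset[k]$ define
\[\Sigma_B:=q^{m\dim K_B}\sum\prod_{\alpha\in B}w(A_\alpha),\]
where the sum is over the tuples $(A_\alpha)_{\alpha\in B}$ with relation space $K_B$. It suffices to show that $\Sigma_{[k]}\le q^{-n(R-\gamma/2-o(1))}$.

For $\alpha\in B$ let $j_\alpha$ be the dimension of the intersection of $\langle A_\alpha\rangle$ with the span of the earlier matrices in $B$. These numbers are determined by $K_B$. They are at most $s$ and add up to $\dim K_B$. Given the earlier matrices, the sum of $q^{mj_\alpha}w(A_\alpha)$ is at most $W\le q^{o(n)}$ if $j_\alpha=0$, and is $O(g(w))$ otherwise, as in (\ref{step}). Hence
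\begin{equation}\label{seq}
\Sigma_B\le q^{-\eta n\dim K_B/s+o(n)}.
\end{equation}

\textbf{Case 1.} $d\ge d_0$. Then (\ref{seq}) gives $\Sigma_{[k]}\le q^{-n+o(n)}$, which is enough.

\textbf{Case 2.} $d<d_0$. Start with $B=\emptyset$. As long as some $u\in K$ has between $1$ and $L$ nonzero blocks outside $B$, add their indices to $B$. Each step increases $\dim K_B$, so the process stops with $|B|\le dL<k$. Let $\bar K$ be the projection of $K$ to the blocks outside $B$. Its dimension $e=d-\dim K_B$ is at least $1$, because no block vanishes on $K$. Every nonzero element of $\bar K$ has more than $L$ nonzero blocks.

Fix $(A_\alpha)_{\alpha\in B}$ with relation space $K_B$, and draw the other matrices independently from $\mu_{t,s}$. Consider one row index, and let $v_\alpha$ be that row of $A_\alpha$. The relations in $K$ require
\[\sum_{\alpha\notin B}v_\alpha u_\alpha=\psi(u)\qquad\text{for all }u\in\bar K,\]
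where the linear form $\psi$ is determined by the fixed matrices. Let $\chi$ be a nontrivial additive character of $\F_q$. For $u_\alpha\ne0$ we have $\E\chi(v_\alpha u_\alpha)=1-t$. So the requirement is met with probability
\[q^{-e}\sum_{u\in\bar K}\chi(-\psi(u))(1-t)^{\#\{\alpha:u_\alpha\ne0\}}\le q^{-e}\big(1+q^{d_0}(1-t)^L\big)\le q^{-e+\gamma/2}.\]
The $n$ rows are independent and $w\le q^{o(n)}\mu_{t,s}$. Using (\ref{seq}) and $e\ge1$, we obtain
\[\Sigma_{[k]}\le q^{o(n)}\,\Sigma_B\,q^{me}\,q^{-ne+\gamma n/2}\le q^{-n(R-\gamma/2-o(1))}.\]

This proves the moment bound. The last assertion follows from Markov's inequality, since $\gamma$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{Low}}\label{PfLow}

Here $t^*=t_r<\rho$ and $T=r\rho-\log\Lambda$, where $\Lambda:=1+(q^r-1)\ep$.

For $0<t<1$ and small $\gamma>0$, let $\mathcal T_t$ be the set of $A\in\F_q^{n\times r}$ such that
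\[\big||\supp AX|-t(1-q^{-j})n\big|\le\gamma n\]
for all $1\le j\le r$ and all $r\times j$ matrices $X$ of rank $j$. Such $A$ have rank $r$, and $\mu_{t,r}(\mathcal T_t)\to1$. Let $V$ be a $j$-dimensional subspace with basis matrix $A'$. If $\langle A\rangle\supset V$, then $AX=A'$ for one of $O(1)$ matrices $X$. Each such equation has probability $\mu_{t,j}(A')$, whose logarithm is an affine function of $|\supp A'|$. Therefore
\begin{equation}\label{typ}
q^{jm}\mu_{t,r}\{A\in\mathcal T_t:\langle A\rangle\supset V\}\le q^{-n(\Ent_j(t)-j\rho-O(\gamma)-o(1))}.
\end{equation}

\textbf{Part 1.} A direct calculation gives
\begin{equation}\label{lowid}
J_r(\sigma)+\sigma\log(1/\ep)=T+D(\sigma\|\theta_r).
\end{equation}
Since $J_r(\theta_r)=r(R_r-R)>0$, we have $\sigma_\GV>\theta_r$.

Let $\theta_r<\sigma<\sigma_\GV$. By Lemma \ref{first}, outside an event of exponentially small probability,
\[P(H)\le\sum_{V\le C_H,\ \dim V=r,\ |\supp V|>\sigma n}\ep^{|\supp V|}.\]
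By (\ref{lowid}), the mean of the right side is at most
\[\sum_{x>\sigma n}\binom nx(q^r-1)^xq^{-rm}\ep^x\le q^{-n(T+D(\sigma\|\theta_r)-o(1))}.\]
By Markov's inequality, for each $\gamma>0$ we have $\xi\le q^{-n(D(\sigma\|\theta_r)-\gamma)}$ except with exponentially small probability.

Now let $\sigma_\GV<\sigma<1-q^{-r}$ and $t=\sigma/(1-q^{-r})$. Then $\Ent_r(t)>r\rho$, so $\Ent_j(t)>j\rho$ for all $j\le r$ by Lemma \ref{ent}. Take $w=\mu_{t,r}\one_{\mathcal T_t}$ with $\gamma$ small. Then $W\to1$, and $g(w)$ is exponentially small by (\ref{typ}). By Lemma \ref{raw} and Chebyshev's inequality, $Z_w>0$ except with exponentially small probability. When $Z_w>0$, the code has an $r$-dimensional subcode with support size at most $(\sigma+\gamma)n$, so $P(H)\ge\frac12\ep^{(\sigma+\gamma)n}$.

Finally, $\sigma_\GV\log(1/\ep)-T=D(\sigma_\GV\|\theta_r)$ by (\ref{lowid}). Letting $\sigma\to\sigma_\GV$ and $\gamma\to0$ in the two bounds proves Part 1.

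\textbf{Part 2.} Write $\mu=\mu_{t_r,r}$, so that $\mu(A)=\Lambda^{-n}\ep^{|\supp A|}$. Let $w$ be the restriction of $\mu$ to matrices of rank $r$. With $Q:=\Lambda^nq^{-rm}/|\mathrm{GL}_r(\F_q)|$ we have
\[\sum_Ep_\ep(E)\gb{d_E}r=QZ_w.\]
The difference $\varphi(d)-\varphi(r)\gb dr$ vanishes for $d\le r$. For $d>r$ its absolute value is at most $\gb dr\ll\gb d{r+1}$. By (\ref{gmean}),
\[\E|P(H)-\varphi(r)QZ_w|\ll\sum_ib(i)q^{r(i-m)}\min\{1,q^{i-m}\}\ll Q\sum_Ep_{t_r}(E)\min\{1,q^{|E|-m}\}.\]
This is $o(Q)$ because $t_r<\rho$. As $\E Z_w\to1$, we get $M\sim\varphi(r)Q$ and $\E|\xi-Z_w|\to0$.

Put $\iota(A):=-\log\mu(A)-rm$. Under $\mu$ this is an affine function of a binomial variable, with mean $rx\sqrt n+o(\sqrt n)$ and variance $n\theta_r(1-\theta_r)\log^2(1/\ep)$. We divide the matrices of rank $r$ into three classes.
\begin{itemize}
\item There are at most $q^{rm-n^{1/4}}$ matrices with $\iota(A)<-n^{1/4}$. With probability $1-o(1)$, none of them satisfies $HA=0$.
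\item Let $w'$ be the restriction of $w$ to the $A\in\mathcal T_{t_r}$ with $\iota(A)>n^{1/4}$. By the central limit theorem, $\E Z_{w'}$ tends to the limit stated in the theorem. In $g(w')$, a subspace of dimension $r$ contributes $O(q^{-n^{1/4}})$. For $j<r$ we have $\Ent_j(t_r)>j\rho$ by Lemma \ref{ent}, so for small $\gamma$ the other contributions are exponentially small by (\ref{typ}). Thus $\Var Z_{w'}\to0$ by Lemma \ref{raw}.
\item The remaining matrices have total measure $o(1)$, again by the central limit theorem. Their contribution to $Z_w$ has mean $o(1)$.
\end{itemize}
Adding the three contributions proves Part 2. \qed

\section{Proof of Theorem \ref{Tail}}\label{PfTail}

In this section and the next, $R_r<R<1-\ep$.

\subsection{Removing subcodes of small support}

For fixed integers $s\ge r$ and $N\ge0$ define
\[Y_s:=\frac1M\sum_{|E|\le m+N}p_\ep(E)\gb{d_E}s.\]
Then $Y_s=Z_{w_s}$, where for $A$ of rank $s$
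\[w_s(A):=\frac{q^{-sm}}{M\,|\mathrm{GL}_s(\F_q)|}\sum_{E\supset\supp A,\ |E|\le m+N}p_\ep(E).\]
Since $\beta\le s$, we have $q^{-sm}\le q^{sN}q^{\beta(|E|-m)}q^{-s|E|}$ for $|E|\le m+N$. So (\ref{change}) and Lemma \ref{mean} give
\begin{equation}\label{dom}
w_s\le q^{o(n)}\mu_{t^*,s}.
\end{equation}

Let $0\le a<T$. By Lemma \ref{calc}, for small $\gamma>0$ we have $\sigma_j(a)+\gamma<t^*(1-q^{-j})$ for all admissible $j$. Call a subspace \emph{short} if its dimension $j$ is admissible for $a$ and its support size is at most $(\sigma_j(a)+\gamma)n$.

\begin{lemma}\label{trunc}
Let $w$ be the restriction of $w_s$ to those $A$ for which $\langle A\rangle$ contains no short subspace. Then:
\begin{enumerate}
\item $\P(Z_w\ne Y_s)\le q^{-n(I_\gamma-o(1))}$, where $I_\gamma\to I(a)$ as $\gamma\to0$;
\item $\E Y_s-\E Z_w\to0$;
\item $g(w)\le q^{(a-\eta)n}$ for some $\eta>0$.
\end{enumerate}
\end{lemma}

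\begin{proof}
If $Z_w\ne Y_s$, then $C_H$ has a short subcode. Lemma \ref{first} gives Part 1, with $I_\gamma$ the minimum of $J_j(\sigma_j(a)+\gamma)$ over admissible $j$.

If $A$ is discarded, then $|\supp AX|\le(\sigma_j(a)+\gamma)n$ for some admissible $j$ and some $s\times j$ matrix $X$ of rank $j$. By the Chernoff bound, this event has exponentially small measure under $\mu_{t^*,s}$. Part 2 now follows from (\ref{dom}).

For Part 3 we need only consider subspaces $V$ of dimension $j\in\{1,\dots,s\}$ that contain no short subspace. Put $j'=\min\{j,r\}$, so that $s-j\ge r-j'$. Counting the $s$-dimensional spaces between $V$ and $\F_q^E$, and using (\ref{gauss}), we find
\[q^{jm}\sum_{\langle A\rangle\supset V}w_s(A)=\frac1M\sum_{E\supset\supp V,\ |E|\le m+N}p_\ep(E)\gb{|E|-j}{s-j}q^{-(s-j)m}\ll\frac{G_{r-j'}(|\supp V|)}M.\]
If $j'$ is admissible, then $|\supp V|>(\sigma_{j'}(a)+\gamma)n$, and $F_{r-j'}(\sigma_{j'}(a)+\gamma)>T-a$. If $j'$ is not admissible, then already $F_{r-j'}(0)>T-a$. In both cases Part 1 of Lemma \ref{calc} gives the required bound.
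\end{proof}

\subsection{The upper bound}

Let $0<a<T$, $s=r$ and $N=0$. By Lemma \ref{mean}, $\xi\le Y_r+O(1)$. Take $w$ from Lemma \ref{trunc}, where we may assume $\eta<a$. By (\ref{dom}) and Lemma \ref{raw}, $\E Z_w^k\ll q^{k(a-\eta)n}$, so $\P(Z_w\ge q^{an}/3)\ll q^{-k\eta n}$. Choosing $k$ large and then letting $\gamma\to0$, we obtain
\begin{equation}\label{tailup}
\P(\xi\ge q^{an}/2)\le q^{-n(I(a)-o(1))}.
\end{equation}

We record a consequence. We always have $\xi\le1/M=q^{n(T+o(1))}$. Cut the range $\xi\ge q^{an}$ at points $q^{a_ln}$, where $a=a_0<a_1<\cdots$ are finitely many numbers dividing $[a,T]$ into intervals of length at most $\gamma$. By (\ref{tailup}), the piece starting at $a_l$ contributes at most $q^{-n(I(a_l)-a_l-\gamma-o(1))}$ to the mean of $\xi$. Since $I(a)-a$ is increasing and $\gamma$ is arbitrary,
\begin{equation}\label{ui}
\E[\xi\one_{\xi\ge q^{an}}]\le q^{-n(I(a)-a-o(1))}\qquad(0<a<T).
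\end{equation}

\subsection{The lower bound}

Write $I(a+)$ for the right limit of $I$ at $a$. We show that
\begin{equation}\label{taillow}
\P(\rk H=m,\ \xi\ge2q^{an})\ge q^{-n(I(a+)+o(1))}\qquad(0\le a<T).
\end{equation}
Let $a'=a+\gamma$, where $\gamma>0$ is so small that $a'+\gamma<T$ and $a'$ is not of the form $T-T_s(R)$. Let $j$ attain the minimum in $I(a')$. Then $\sigma:=\sigma_j(a')>0$. By Lemma \ref{calc} there is $t\in[\sigma,\rho]$ with $f_{r-j}(\sigma,t)=T-a'$. Let $\mathcal B$ be the event that $\rk H=m$ and $C_H$ has a $j$-dimensional subcode with support size at most $\sigma n$. By Lemma \ref{first},
\begin{equation}\label{PB}
\P(\mathcal B)\le q^{-n(I(a')-o(1))}.
\end{equation}

Choose integers $x\le i\le m$ with $x\le\sigma n$, $x/n\to\sigma$ and $i/n\to t$, and let $|E|=i$. By (\ref{rank}), $\P(d_E=r)\gg q^{-r(m-i)}$. Given $d_E=r$, the space $C_H(E)$ is uniform among the $r$-dimensional subspaces of $\F_q^E$. A uniformly chosen $j$-dimensional subspace of it is then uniform among those of $\F_q^E$. Counting basis matrices whose first $j$ nonzero rows form the identity matrix, we see that this subspace has support size $x$ with probability at least
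\[\binom ix(q^j-1)^{x-j}q^{-ij}=q^{-n(tD(\sigma/t\|1-q^{-j})+o(1))}.\]
By (\ref{full}), requiring in addition that $\rk H=m$ costs a factor $1-o(1)$. Summing over all $E$ of size $i$ and using Part 2 of Lemma \ref{calc}, we get
\[\E[\xi\one_{\mathcal B}]\ge q^{-n(f_r(t)+tD(\sigma/t\|1-q^{-j})-T+o(1))}=q^{-n(I(a')-a'+o(1))}.\]

By (\ref{PB}), the part of this expectation with $\xi<2q^{an}$ is exponentially smaller than the right side. So is the part with $\xi\ge q^{(a'+\gamma)n}$, by (\ref{ui}) and the strict monotonicity of $I(a)-a$. Hence
\[\P(\mathcal B,\ \xi\ge2q^{an})\ge q^{-n(I(a')+\gamma+o(1))}.\]
Letting $\gamma\to0$ gives (\ref{taillow}).

Under the hypothesis of Theorem \ref{Tail}, the set of admissible indices is constant near $a$, so $I(a+)=I(a)$. The theorem follows from (\ref{tailup}) and (\ref{taillow}) for both ensembles. \qed

\section{Proof of Theorem \ref{Main}}\label{PfMain}

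We know from Lemma \ref{calc} that $c>0$.

\subsection{Concentration}

Fix $s\ge r$ and $N\ge0$, and apply Lemma \ref{trunc} with $a=0$. By (\ref{dom}) and Part 3 of that lemma, the truncated weight $w$ satisfies the hypotheses of Lemma \ref{central}. Together with Parts 1 and 2, and after letting $\gamma\to0$, this gives
\begin{equation}\label{Yconc}
\P(|Y_s-\E Y_s|>\delta)\le q^{-n(c-o(1))}\qquad\text{for every }\delta>0.
\end{equation}
To pass from the variables $Y_s$ to $\xi$, we approximate $\varphi$ by Gaussian coefficients.

\begin{lemma}\label{approx}
There are real numbers $\lambda_r,\lambda_{r+1},\dots$ and a constant $C_q$ such that for all $S>r$ and $d\ge0$,
\[\Big|\varphi(d)-\sum_{s=r}^{S-1}\lambda_s\gb ds\Big|\le B_S\gb dS,\qquad B_S:=C_q\,S\,q^{S^2/2}.\]
\end{lemma}

\begin{proof}
By $q$-binomial inversion, $\varphi(d)=\sum_{s\le d}\lambda_s\gb ds$ with
\[\lambda_s=\sum_{d=0}^s(-1)^{s-d}q^{\binom{s-d}2}\gb sd\varphi(d).\]
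Thus $\lambda_s=0$ for $s<r$, and the left side in the lemma vanishes for $d<S$. The $q$-binomial theorem gives $|\lambda_s|\le\prod_{l=0}^{s-1}(1+q^l)$, which is at most $q^{s^2/2}$ times a constant depending on $q$. For $d\ge S>s$, (\ref{gauss}) gives
\[\gb ds\Big/\gb dS\le\kappa q^{s(d-s)-S(d-S)}\le\kappa q^{s(S-s)}.\]
Since $s^2/2+s(S-s)\le S^2/2$ and $\varphi(d)\le1\le\gb dS$, the lemma follows.
\end{proof}

Let $N\ge r$. If $|E|>m+N$, then $d_E>N$, so $1-q^{-N}\le\varphi(d_E)\le1$. By Lemma \ref{mean}, the contribution of these sets to $\xi$ is always within $O(q^{-N})$ of its mean. Applying Lemma \ref{approx} to the other sets, we obtain
\begin{equation}\label{sandwich}
|\xi-1|\le\sum_{s=r}^{S-1}|\lambda_s|\,|Y_s-\E Y_s|+B_S|Y_S-\E Y_S|+2B_S\,\E Y_S+O(q^{-N}).
\end{equation}
By (\ref{gmean}) and Lemma \ref{mean},
\[B_S\,\E Y_S\le\kappa B_S\,q^{SN-S^2}\frac{G_r(0)}M\ll S\,q^{SN-S^2/2}.\]
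The implied constants in these two displays do not depend on $N$ or $S$. Given $\delta>0$, choose first $N$ and then $S$ so that the last two terms of (\ref{sandwich}) add up to less than $\delta/2$. The finitely many other terms are controlled by (\ref{Yconc}). This proves (\ref{mainup}).

\subsection{Sharpness of the exponent}

To prove (\ref{mainex}) for both ensembles, it suffices to find $\delta_0>0$ such that
\begin{equation}\label{goal}
\P(\rk H=m,\ \xi>1+\delta_0)\ge q^{-n(c+o(1))}.
\end{equation}

\begin{lemma}\label{plant}
Let $\delta_0>0$, and let $\mathcal B$ be an event with $\P(\mathcal B)\ge q^{-n(I(0)+o(1))}$ and $\E[\xi\mid\mathcal B]\ge1+2\delta_0$. Then $\P(\mathcal B,\ \xi>1+\delta_0)\ge q^{-o(n)}\P(\mathcal B)$.
\end{lemma}

\begin{proof}
For $0<a<T$ we have
\[\delta_0\P(\mathcal B)\le\E[\xi\one_{\mathcal B}\one_{\xi>1+\delta_0}]\le q^{an}\P(\mathcal B,\ \xi>1+\delta_0)+\E[\xi\one_{\xi\ge q^{an}}].\]
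Since $I(a)-a>I(0)$, the last term is $o(\P(\mathcal B))$ by (\ref{ui}). Now let $a\to0$.
\end{proof}

\textbf{Case 1.} $R\le I(0)$.

Let $\mathcal B$ be the event that $\rk H=m$ and all codewords vanish at the last coordinate. Given $\rk H=m$, the row space of $H$ contains the last unit vector with probability $(q^m-1)/(q^n-1)$. So $\P(\mathcal B)=q^{-n(R+o(1))}$. Given $\mathcal B$, the code is a uniform member of $\C_{m-1,n-1}$ with a zero coordinate appended, and this coordinate does not affect the error probability. By Lemma \ref{mean}, $\E[P(H)\mid\mathcal B]\sim M_{m-1,n-1}$.

From (\ref{rank}) we have $\pi_{m-1,i-1}(j)\ge(1-q^{j-i})\pi_{m,i}(j)$. Hence, by Part 2 of Lemma \ref{mean},
\[M_{m-1,n-1}=\sum_{i\ge1}\sum_j\frac i{\ep n}\,b(i)\,\pi_{m-1,i-1}(j)\varphi(j)\ge\Big(\frac{t^*}\ep-o(1)\Big)M.\]
As $t^*>\ep$, Lemma \ref{plant} gives (\ref{goal}).

\textbf{Case 2.} $I(0)<R$ and $I(0+)=I(0)$.

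Here (\ref{goal}) follows from (\ref{taillow}) with $a=0$.

\textbf{Case 3.} $I(0)<R$ and $I(0+)>I(0)$.

Let $j$ attain the minimum in $I(0)$. By continuity, $j$ is not admissible for any $a>0$, so $T_{r-j}(R)=T$. Thus $j<r$, $\sigma_j(0)=0$ and $I(0)=j\rho$. Since $T_s(R)$ is nondecreasing in $s$, we also have $T_{r-1}(R)=T$ and $\sigma_1(0)=0$. It follows that $c=I(0)=\rho$.

The chain $T=T_{r-1}(R)\le f_{r-1}(t^*)\le f_r(t^*)=T$ shows that $t^*=\rho$ and that $t^*$ minimizes $f_{r-1}$. Hence $0<\beta\le r-1$. The sequence $b(i)$ is log-concave, so $b(i)\le b(m)\,(b(m+1)/b(m))^{i-m}$ for all $i$. Also $b(m+1)/b(m)\to q^{-\beta}$. Summing two geometric series, we get $M\ll G_r(0)\ll b(m)$.

Let $\mathcal B$ be the event that the last column of $H$ is zero, so that $\P(\mathcal B)=q^{-m}$. For $E\subset[n-1]$, the event $\mathcal B$ is independent of $H_E$. Given $H_E$, adding the index $n$ to $E$ raises $d_E$ by one with probability $q^{\rk H_E-m}$, whereas on $\mathcal B$ it always does. Therefore
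\[\E[P(H)\mid\mathcal B]-M=\sum_{E\subset[n-1]}p_\ep(E\cup\{n\})\,\E\Big[\big(\varphi(d_E+1)-\varphi(d_E)\big)\big(1-q^{\rk H_E-m}\big)\Big].\]
All terms are nonnegative. Keep only $|E|=m$ and the event $d_E=r-1$. Since $r\ge2$, (\ref{rank}) shows that the sum is $\gg b(m)\gg M$. By Lemma \ref{plant}, $\P(\xi>1+\delta_0)\ge q^{-n(\rho+o(1))}$ for some $\delta_0>0$. Finally $\P(\rk H<m)\le q^{-n(R-o(1))}$ is negligible in comparison, because $\rho<R$.

So (\ref{goal}) holds in all three cases, and Theorem \ref{Main} is proved. \qed

\section{Appendix: Proof of Lemma \ref{calc}}\label{App}

\textbf{Part 1.} Expanding the entropies gives
\begin{equation}\label{alt}
f_s(\sigma,t)=\sigma\log\frac1\ep+(1-\sigma)D\Big(\frac{t-\sigma}{1-\sigma}\,\Big\|\,\ep\Big)+s(\rho-t)_+.
\end{equation}
The substitution $y=(t-\sigma)/(1-\sigma)$ shows that $\min_tf_s(\sigma,t)=F_s(\sigma)$. By Stirling's formula, the sets of size $i$ contribute $q^{-n(f_s(x/n,i/n)+o(1))}$ to $G_s(x)$, uniformly in $x\le i$. This gives the estimate for $G_s$.

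The function $F_s$ is continuous because $T_s$ is continuous and vanishes on $[1-\ep,\infty)$. The middle term of (\ref{alt}) is the perspective of a convex function. So $f_s$ is jointly convex in $(\sigma,t)$, and $F_s$ is convex.

For $\sigma>0$ the function $t\,h(\sigma/t)$ is strictly increasing in $t$. Hence
\[f_s(\sigma,t)\ge f_s(t)\ge F_s(0),\]
where the first inequality is strict for $t<1$ and the second for $t=1$. Thus $F_s(\sigma)>F_s(0)$ for all $\sigma>0$, and by convexity $F_s$ is strictly increasing.

If $t>\rho$, then $f_s(\sigma,t)\ge D(t\|\ep)>D(\rho\|\ep)\ge T$. This proves the claim about minimizers. It also shows that $F_s(1)>T$.

\textbf{Part 2.} For $t\le\rho$ the left side equals $f_r(t)+jt-t\,h(\sigma/t)-\sigma\log(q^j-1)$. It remains to use the identity $D(y\|1-q^{-j})=j-h(y)-y\log(q^j-1)$.

\textbf{Part 3.} Put $\sigma_j^*=t^*(1-q^{-j})$, and consider the convex function
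\[\Gamma_j(\sigma):=J_j(\sigma)+F_{r-j}(\sigma)-T.\]
Part 2 with $t=t^*$ gives $\Gamma_j(\sigma_j^*)\le0$. Now let $0\le\sigma\le\sigma_j(0)$, so that $F_{r-j}(\sigma)\le T$. By Parts 1 and 2, there is $t\in[\sigma,\rho]$ such that
\[J_j(\sigma)\ge\Gamma_j(\sigma)=\big(f_r(t)-T\big)+t\,D(\sigma/t\,\|\,1-q^{-j})\ge0.\]
The last inequality is strict unless $t=t^*$ and $\sigma=\sigma_j^*$. On the other hand $J_j(\sigma_j^*)<0$ by (\ref{above}). Hence $\sigma_j(0)<\sigma_j^*$, and $\Gamma_j>0$ on $[0,\sigma_j(0)]$. Since $\Gamma_j$ is convex and $\Gamma_j(\sigma_j^*)\le0$, it is strictly decreasing on this interval.

By the definition of $\sigma_j(a)$,
\[I(a)-a=\min_{j\text{ admissible for }a}\Gamma_j(\sigma_j(a)).\]
In particular $I(0)>0$. As $a$ grows, each $\sigma_j(a)$ decreases strictly and the set of admissible indices can only shrink. So $I(a)-a$ is strictly increasing. \qed

\section{Conclusion}\label{Con}

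For fixed $q$, $\ep$ and list size, and for rates below capacity, we compared the decoding error probability of a random linear code with its average, under three decoding principles and in the two ensembles $\R_{m,n}$ and $\C_{m,n}$.
\begin{enumerate}
\item[(1)] The ratio of the two tends to $1$ above the rate $R_r$ and to $0$ below it, and the transition is described by the normal distribution function. This answers the concentration questions of \cite{CFX}.
\item[(2)] For $R_r<R<1-\ep$, the probability of a relative deviation exceeding a sufficiently small constant has exponent exactly $\min\{R,I(0)\}$.
\end{enumerate}

Our lower bounds all come from codes that are worse than average, and we have not determined the probability that $\xi_n<1-\delta$. We have also not determined the exponent in (\ref{mainex}) for all large $\delta$, nor treated list sizes that grow with $n$.

\end{document}
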